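# Independence and Canonical Forms for Disjunctive Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lassez and McAloon used the independence of negative constraints to compute, in polynomial time, a canonical form for a polyhedron with finitely many affine subspaces removed. We extend their theorem to all quantifier-free systems of linear clauses with rational coefficients and real variables. Suppose that a system of bit length $L$ has $k$ non-Horn clauses, each with at most $w$ disjuncts other than disequations. Our procedure runs in time $(w+1)^{O(k)}L^{O(1)}$ and returns at most $(w+1)^{3k}$ disjoint Horn systems, which depend only on the solution set and the order of the variables. In particular, Horn linear constraints have a polynomial time canonical form. For a feasible Horn system, this form is a single Horn system with the fewest possible constraints, where the conclusion of a constraint is either one weak inequality or any system of equations. Under the Exponential Time Hypothesis, no canonical form avoids a running time exponential in $k$.

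## 1 Introduction

A solver inside a constraint programming language has to do more than test feasibility. It must also simplify answers, store them, and recognize those it has seen before [Jaffar, Maher]. A canonical form serves these purposes by giving equivalent systems the same text. For linear equations, inequalities and negated systems of equations, such a form is computable in polynomial time [Lassez, McAloon], [Lassez, McAloon 2]. Incremental solved forms for disequations were developed in [Imbert, Van Hentenryck].

Feasibility has since been shown tractable for a much larger class. A *Horn* linear constraint is a disjunction of disequations and at most one inequality, and systems of these can be solved in polynomial time [Jonsson, Bäckström], [Koubarakis]. The class is maximal: adding to linear programming any semilinear relation that has no Horn definition makes feasibility NP-hard [Bodirsky et al.]. These algorithms can compare two Horn systems by entailment tests, but they do not select a common representative.

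Canonical representations also exist for arbitrary Boolean combinations of linear constraints, without comparable bounds. The automata of [Boigelot et al.] have a state for each vertex of a polytope, and hence exponentially many states for a cube. The decision diagrams of [Michelutti et al.] are canonical relative to a fixed list of atoms, and are built by enumerating consistent truth assignments.

In this paper we give one canonical form for all systems of linear clauses over the reals with rational coefficients. With $k$ non-Horn clauses of width at most $w$, it is computed in time $(w+1)^{O(k)}L^{O(1)}$, where $L$ is the input length. This is polynomial for Horn systems. It remains polynomial if we add a fixed number of arbitrary clauses, or $O(\log L)$ clauses of bounded width. Whenever the solution set is nonempty and has a Horn definition, the procedure finds one with the least number of constraints, counted as in Section 3. On the constraints of Lassez and McAloon it returns their form. To our knowledge, even the Horn case is new.

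## 2 Independence and Horn Logic

Negative constraints are independent if positive constraints can imply a disjunction $Q_1\vee\dots\vee Q_r$ only by implying one of its members. As [Cohen et al.] showed in general, this property allows Horn systems to be solved by forward chaining. For linear arithmetic it reflects the fact that finitely many proper affine subspaces cannot cover an open set.

In propositional logic, a set of implications has a canonical basis of minimum cardinality [Guigues, Duquenne], computable in polynomial time; see [Maier] for minimum covers and [Wild] for a survey. Theorems 2 and 3 below are geometric counterparts of these results, with affine subspaces in place of sets of propositions. The learning algorithm of [Angluin et al.] recovers the same basis while asking only about the models of its target [Arias, Balcázar]. We borrow that principle: each decision of our procedure is a question about the solution set.

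Linear clauses bring two further difficulties. No finite list of atoms is given in advance, since equivalent systems may use different hyperplanes. Also, independence fails once there is a non-Horn clause. Splitting that clause into cases would restore independence, but the cases would depend on how the input was written. We therefore find the case splits in the geometry of the solution set, and prove that they make progress on *every* system that defines it.

## 3 Independence and Linear Clauses

We work in $\mathbf R^n$ with a fixed order of the variables, and all coefficients are rational. A *flat* is the solution set of a system of linear equations; both $\mathbf R^n$ and $\emptyset$ are flats. An *atom* is a flat, a closed half-space or an open half-space. A *clause* of *width* $r\ge1$ is a constraint

$$C:\qquad G\Rightarrow A_1\vee\dots\vee A_r,$$

where the *premise* $G$ is a flat and the $A_i$ are atoms. It excludes the set $K_C=G\setminus(A_1\cup\dots\cup A_r)$. Any disjunction of linear relations using $=,\ne,\le,<$ can be written this way, by collecting the disequations into the premise.

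A *Horn constraint* is a clause $G\Rightarrow A$ whose *conclusion* $A$ is a flat or a closed half-space. Positive constraints have $G=\mathbf R^n$, and negative constraints have $A=\emptyset$. We always replace $G\Rightarrow l<0$ by the two Horn constraints $G\Rightarrow l\le0$ and $G\cap\{l=0\}\Rightarrow\emptyset$. A *Horn set* is the solution set of a finite system of Horn constraints, and we use the same letter for a system and its solution set. Atoms, complements of atoms and the sets $K_C$ are Horn sets. Clauses of width at least two are called *disjunctive*.

The first lemma records what the algorithm of [Jonsson, Bäckström] and [Koubarakis] computes. We use the standard polynomial time algorithms for linear programming and for finding implicit equalities [Schrijver].

**Lemma 1** *Emptiness of a set $X$ given by a Horn system is decidable in polynomial time. If $X\neq\emptyset$, its closure is a polyhedron $P$, computable in polynomial time, and $P\setminus X$ is covered by finitely many proper subflats of $\operatorname{aff}X$. Moreover, $\operatorname{aff}X$ is an intersection of flat conclusions and of boundaries of half-space conclusions of the system.*

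*Proof.* Start with $P=\mathbf R^n$. While an unused constraint has a premise containing $P$, intersect $P$ with its conclusion. Throughout, $X\subseteq P$. Suppose that the final $P$ is nonempty. Every unused premise meets $\operatorname{aff}P$ in a proper subflat, and the points of $P$ outside these subflats belong to $X$. So $X$ is dense in $P$. Finally, $\operatorname{aff}P$ is defined by the equations and implicit equalities of $P$. ∎

A set $X$ is *thick* in a nonempty flat $F$ if $X\cap F$ has interior points relative to $F$. Otherwise it is *thin* in $F$. By Lemma 1, if $X$ is a Horn set, then every open set that meets the closure of $X$ meets $X$ in a set that is thick in $\operatorname{aff}X$.

Given finitely many hyperplanes, those that neither contain nor miss $F$ leave *traces* on $F$. The traces divide $F$ into relatively open *chambers*. A Boolean combination of half-spaces bounded by the given hyperplanes contains every chamber that it meets, and it is thick in $F$ exactly when it contains a chamber. All sets that we decompose are of this kind, so a finite union of thin sets is thin.

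The *components* of $X$ are the maximal flats in which $X$ is thick. They depend only on the set $X$. The next lemma is the form of independence that we need; compare Proposition 3.3 of [Bodirsky et al.].

**Lemma 2** *If $X$ is the union of nonempty Horn sets $X_1,\dots,X_s$, then its components are the maximal flats among $\operatorname{aff}X_1,\dots,\operatorname{aff}X_s$. In particular, they cover $X$.*

*Proof.* By Lemma 1, $X$ is thick in each $\operatorname{aff}X_i$. If $X$ is thick in $F$, then so is some $X_i$, and hence $F\subseteq\operatorname{aff}X_i$. ∎

From now on, the input has bit length $L\ge n$ and solution set $S$. It has $m$ clauses, of which $k$ are disjunctive, and $w\ge2$ bounds their widths. Let $H$ be the set defined by its Horn constraints. A *case* of the input is a Horn set $H\cap\bigcap_C B_C$, where $C$ ranges over the disjunctive clauses and $B_C$ is either an atom of $C$ or the complement of its premise. There are at most $(w+1)^k$ cases, and their union is $S$.

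Let $Q$ be a Horn set that is not contained in $S$. We use the following notation throughout:

$$D=Q\setminus S,\qquad F\text{ a component of }D,\qquad T=S\cap Q\cap F .$$

Call an input clause $C$ *active* if $Q\cap K_C$ is thick in $F$. Since $D$ is the union of the Horn sets $Q\cap K_C$, some clause is active. The maximality of $F$ gives

$$\operatorname{aff}(Q\cap K_C)=F\quad\text{for every active }C. \tag{1}$$

Thus the premise of an active clause contains $F$, and all violations of that clause within $Q$ lie in $F$.

For a closed half-space $U$ of $F$, write $U^\circ$ and $\partial U$ for its interior and boundary relative to $F$. We call $U$ a *wall* if some point of $\partial U$ has an open neighborhood $V$ in $F$ with

$$V\setminus U\subseteq T\qquad\text{and}\qquad V\cap U^\circ\subseteq D .$$

**Lemma 3** *Suppose that $T$ is thick in $F$.*

*(a) There is a wall.*

*(b) For every wall $U$, some active clause has a half-space atom $A$ with $F\setminus U\subseteq A\cap F\subseteq F\setminus U^\circ$.*

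*(c) A closed half-space $U$ of $F$ is a wall if and only if, for some case $X$ and clause $C$, the Horn sets $X\cap Q\cap(F\setminus U)$ and $K_C\cap Q\cap U^\circ$ are thick in $F$ and their closures meet in dimension $\dim F-1$.*

*Proof.* Form the chambers of $F$ from all hyperplanes that occur in $Q$ or in the input. In (b) and (c), include $\partial U$ among the traces.

(a) Both $T$ and $D$ contain chambers. Join a chamber of $T$ to a chamber of $D$ by a segment that crosses the traces one at a time. The segment lies in the closure of $Q\cap F$, which is convex. Every chamber along it therefore lies in $Q$, and so in $T$ or in $D$. Two consecutive chambers of different kinds give a wall.

(b) Choose $z\in V\cap\partial U$ on no other trace. The two chambers adjacent to $z$ are $\Gamma_1\subseteq T\setminus U$ and $\Gamma_2\subseteq D\cap U^\circ$. Some $K_C$ contains $\Gamma_2$, and this $C$ is active. Since $\Gamma_1$ satisfies both $C$ and its premise, it lies in an atom $A$ of $C$. This atom misses $\Gamma_2$, so it is not a flat. It is a half-space whose boundary separates $\Gamma_1$ from $\Gamma_2$, and that boundary must have trace $\partial U$.

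(c) If $U$ is a wall, take $C$ as in (b) and a case $X$ containing $\Gamma_1$. Conversely, suppose the condition holds. The two closures meet within $\partial U$, and we can choose a common point $z$ on no other trace. By Lemma 1, each closure is the union of the closures of the chambers contained in the corresponding Horn set. Hence the two chambers adjacent to $z$ lie in $T\setminus U$ and $D\cap U^\circ$. ∎

## 4 Canonical Representation

We write a nonempty flat in reduced row echelon form, and use a fixed symbol for $\emptyset$. We write a closed half-space of a flat as the unique inequality $ax\le\beta$, in the parameters of that flat, whose first nonzero coefficient is $\pm1$. The word "first" refers to the lexicographic order of these texts.

The following procedure takes a Horn system $Q$ that meets $S$, and partitions $S\cap Q$ into Horn sets.

> **Split$(Q)$.** While $Q\not\subseteq S$, let $F$ be the first component of $Q\setminus S$, let $T=S\cap Q\cap F$, and perform the step that applies.
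>
> 1. If $\operatorname{aff}T\ne F$, add $F\Rightarrow\operatorname{aff}T$ to $Q$.
> 2. If $T$ is thick in $F$, let $U$ be the first wall.
>    - (a) If $T\cap U^\circ=\emptyset$, add $F\Rightarrow F\setminus U^\circ$ to $Q$.
>    - (b) Otherwise call Split$(Q\cap U)$ and Split$(Q\setminus U)$, and stop.
> 3. If $\operatorname{aff}T=F$ and $T$ is thin in $F$, let $F_1,\dots,F_s$ be the components of $T$, in order. Call Split$((Q\cap F_j)\setminus\bigcup_{i<j}F_i)$ for $j=1,\dots,s$. Then call Split$(Q\setminus F)$ if that set meets $S$, and stop.
>
> If the loop ends with $Q\subseteq S$, output $Q$.

The argument of each recursive call is a Horn set that meets $S$. For instance, $Q\setminus U$ is obtained by adding $F\Rightarrow F\setminus U^\circ$ and $\partial U\Rightarrow\emptyset$.

The procedure **Canon** returns the empty list if $S=\emptyset$. Otherwise it runs Split on the empty system $Q=\mathbf R^n$, and we call the outputs the *pieces* of $S$. It then runs Split$(\mathbf R^n)$ again with each piece in the role of $S$, and returns the resulting systems in order. Theorem 2 will show that this second pass rewrites each piece as a single Horn system of minimum size.

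For an illustration, take the Horn system

$$x\ge0,\quad y\ge0,\quad x=0\Rightarrow z\ge0,\quad x+y=0\Rightarrow z\le0,\quad x+2y=0\Rightarrow z=0 .$$

Its solution set omits half of a facet of its closure, so it cannot be defined by positive and negative constraints alone. Its canonical form consists of

$$x\ge0,\quad y\ge0,\quad x=0\Rightarrow z\ge0,\quad \{x=0,y=0\}\Rightarrow\{x=0,y=0,z=0\}.$$

For the disjunctive system $x\ge0,\ y\ge0,\ (x\le0\vee y\le0)$, Step 3 applies at once. The pieces are one closed and one open half-axis.

To measure progress, call a disjunctive input clause $C$ *alive* if $Q$ meets $K_C$, and *dead* otherwise. Since $Q$ only shrinks, a dead clause stays dead in all nested calls. If $A$ is a flat, put $A^\flat=A$. If $A$ is a closed half-space, let $A^\flat$ be its boundary.

**Lemma 4**

*(a) Steps 1 and 2(a) preserve $S\cap Q$ and lower $\dim\operatorname{aff}(Q\cap K_C)$ for some input clause $C$, where $\dim\emptyset=-1$.*

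*(b) In Step 2(b), some alive clause is dead in $Q\setminus U$. It has a half-space atom whose interior meets $Q$ but not $Q\cap U$.*

*(c) In Step 3, some alive clause is dead in $Q\setminus F$.*

*(d) In Step 3, put $Y=H\cap Q\cap F$. For each $j$ there is a nonempty set $\tau_j$ of pairs $(C,A)$, with the clauses $C$ distinct and alive and with $A$ a flat or closed half-space atom of $C$, such that*

$$F_j=\operatorname{aff}\Big(Y\cap\bigcap_{(C,A)\in\tau_j}A^\flat\Big). \tag{2}$$

*All clauses in $\tau_j$ are dead in the $j$-th call.*

*Proof.* (a) In both steps the new conclusion contains $T$, so $S\cap Q$ is preserved. In Step 1, take any active $C$. By (1), the hull of $Q\cap K_C$ drops from $F$ to a subflat of $\operatorname{aff}T$. In Step 2, take $C$ and $A$ from Lemma 3(b). Since $K_C$ misses $A$, (1) gives

$$Q\cap K_C\subseteq U. \tag{3}$$

After Step 2(a), this set is confined to $\partial U$.

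(b) Take the same $C$ and $A$. A point of $T\cap U^\circ$ satisfies $C$ and its premise, but does not lie in $A$. So $C$ is disjunctive. It is alive because it is active, and it is dead in $Q\setminus U$ by (3). The interior of $A$ meets $F$ in $F\setminus U$. It therefore meets $T\subseteq Q$ and misses $Q\cap U$.

(c) The Horn set $Y=H\cap Q\cap F$ contains $T$, so it spans $F$ and is thick in $F$. The thin set $T$ is obtained from $Y$ by removing the sets $K_C$ with $C$ disjunctive. One of these clauses is therefore active, and by (1) it is dead in $Q\setminus F$.

(d) Dead clauses hold throughout $Q$. So $T$ is the union of the Horn sets $Y\cap\bigcap_{C\text{ alive}}B_C$, with $B_C$ chosen as in the definition of a case. By Lemma 2, one of these sets, say $X$, has hull $F_j$. Let $\tau_j$ consist of the pairs $(C,B_C)$ for which $B_C$ is a flat or closed half-space atom and $B_C^\flat\supseteq F_j$. Every chosen flat atom qualifies, since it contains $X$. Let $Y_j$ be the Horn set in parentheses in (2). Then $X\subseteq Y_j$.

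Since $X$ is thick in $F_j$, we can choose $z\in X$ outside every hyperplane $B_C^\flat$ that does not contain $F_j$. If an alive clause $C$ does not occur in $\tau_j$, then $B_C$ is either open or a closed half-space with $z$ in its interior. If $C$ does occur, then $Y_j\subseteq B_C$. Thus a neighborhood of $z$ in $Y_j$ lies in $X$. By Lemma 1 this neighborhood spans $\operatorname{aff}Y_j$, which proves (2).

Since $F_j\ne F=\operatorname{aff}Y$, the set $\tau_j$ is nonempty. For $(C,A)\in\tau_j$ we have $F_j\subseteq A$, so $F_j$ misses $K_C$. ∎

By (a), a chain of nested calls performs Steps 1 and 2(a) at most $m(n+1)$ times in total. By (b)–(d), each recursive call either kills one of the $k$ disjunctive clauses, or makes $Q$ disjoint for the first time from the interior of one of their atoms. So the recursion has depth at most $k(w+1)$, and Split terminates.

**Theorem 1 (Canonical Form Theorem)** *For every finite system of linear clauses, Canon returns a list of feasible Horn systems whose solution sets partition the solution set of the input. Two systems in the same ordered variables are equivalent if and only if Canon returns the same list for both.*

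*Proof.* Steps 1 and 2(a) preserve $S\cap Q$. The calls in Steps 2(b) and 3 partition it; in Step 3 this holds because the components of $T$ cover $T$. A set is output only when it is contained in $S$. So the list defines $S$. Every test, choice and added constraint is determined by the sets $S$ and $Q$, and each constraint is written in a unique way. By induction along the run, the output depends only on $S$. ∎

The proof shows that the whole run depends only on $S$. We may therefore analyze it using any system that defines $S$, whether or not that system was the input.

**Theorem 2 (Minimality)** *Let $S\ne\emptyset$. Then Canon returns a single system if and only if $S$ is a Horn set. In that case no Horn system defining $S$ has fewer constraints, and none has fewer constraints with a half-space as conclusion.*

*Proof.* One direction is clear. For the other, analyze the run using an arbitrary Horn system $\Sigma$ that defines $S$. No clause is alive, so by Lemma 4 there are no recursive calls. We show that each added constraint makes $Q\cap K_C$ empty for some active $C\in\Sigma$. A clause for which this has happened is never active again.

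In Step 2(a), take $C$ from Lemma 3(b). Its conclusion is a closed half-space that meets $F$ in $F\setminus U^\circ$. By (1), the new constraint empties $Q\cap K_C$.

In Step 1, the conclusion of every active clause contains $T$. By (1), it suffices to find one that contains $\operatorname{aff}T$. Suppose there is none. Then every active $C$ has a conclusion $l_C\le0$, and $l_C$ is negative at some point of $T$. The average of these points lies in the closure of $Q\cap F$ and makes every $l_C$ negative. By Lemma 1, the points of $Q\cap F$ that satisfy all active clauses form a thick subset of $F$. The other clauses remove only a thin set. So $T$ is thick in $F$, contradicting $\operatorname{aff}T\ne F$.

This gives an injection from the added constraints into $\Sigma$ that sends half-space conclusions to half-space conclusions. The second pass of Canon repeats the first, because the only piece is $S$. ∎

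Here a flat conclusion counts once, however many equations it has. We make no claim to minimize the total number of symbols, or the number of pieces of a set that is not Horn.

For Horn sets, the canonical form also has a description that mentions neither the procedure nor the order of the variables.

**Theorem 3 (Unique Factorization)** *Let $S$ be a nonempty Horn set. For a nonempty flat $F$, let $R(F)$ be the set of constraints with premise $F$ in the canonical form of $S$. Let $P_F$ be the intersection of $F$ with the conclusions of all constraints in $R(G)$, for $G\supsetneq F$.*

*(i) If $P_F$ is thin in $F$, then $R(F)=\emptyset$.*

*(ii) If $P_F$ is thick in $F$ and $\operatorname{aff}(S\cap F)\ne F$, then $R(F)=\{F\Rightarrow\operatorname{aff}(S\cap F)\}$.*

*(iii) Otherwise, the conclusions in $R(F)$ are the half-spaces of $F$ that define facets of the closure of $S\cap F$ and do not contain $P_F$.*

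*These rules determine every $R(F)$, by downward induction on dimension.*

*Proof.* Throughout the run $Q\supseteq S$, so $T=S\cap F$. Since $D$ only shrinks, no flat strictly containing $F$ is selected after $F$. A constraint whose premise does not contain $F$ removes only a thin set from $F$. Hence, whenever $F$ is selected and also at the end of the run, $Q\cap F$ is obtained by deleting a thin set from the intersection of $P_F$ with the conclusions added so far to $R(F)$.

In (i), it follows that $F$ is never selected. In (ii), $F$ must be selected, since the final set $Q=S$ is thin in $F$. Step 1 then applies, and $F$ cannot be selected again.

In (iii), only Step 2(a) can apply at $F$. At the end of the run, the closure of $S\cap F$ is the intersection of $P_F$ with the conclusions in $R(F)$. This polyhedron has full dimension in $F$, so each of its facet-defining half-spaces occurs in this description. Those that do not contain $P_F$ must come from $R(F)$. Conversely, let $F\setminus U^\circ$ be a conclusion in $R(F)$, and take $V$ as in the definition of a wall. Since $V\setminus U\subseteq S$, the conclusion defines a facet. Since $V\cap U^\circ\subseteq P_F$, it does not contain $P_F$. ∎

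Suppose that $S$ is nonempty and is a polyhedron $P$ with flats $G_1,\dots,G_r$ removed. Split first adds the equations of $\operatorname{aff}P$, and then the facet inequalities of $P$. At that point $D=\bigcup_j(P\cap G_j)$, and Split adds $F\Rightarrow\emptyset$ for each maximal nonempty flat $F$ among the $\operatorname{aff}(P\cap G_j)$. These are the three modules $(E,I,N)$ of [Lassez, McAloon].

## 5 Computational Complexity

**Theorem 4** *On a system of bit length $L$ with $k$ disjunctive clauses of width at most $w$, Canon returns at most $(w+1)^{3k}$ Horn systems and runs in time $(w+1)^{O(k)}L^{O(1)}$. In particular, it runs in polynomial time on Horn systems.*

*Proof.* We bound the number of pieces, the size of the coefficients, and the work in each step.

*Pieces.* For $k=0$ there is at most one piece, so let $k\ge1$. Label the calls on $Q\setminus U$ and $Q\setminus F$ *out*, and label all other recursive calls *in*. The path to a piece spells a word of length at most $k(w+1)$, which we pad to that length with *in*. By Lemma 4, every *out* kills a clause. As in the count for decision trees of bounded rank [Ehrenfeucht, Haussler], the number of possible words is at most

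$$\sum_{i\le k}\binom{k(w+1)}{i}\le\big(e(w+1)\big)^k .$$

Fix the sets $\tau_j$ at every occurrence of Step 3. Assign to each piece the union $\tau$ of the sets $\tau_j$ belonging to the calls on its path. A clause dies when it enters $\tau$, so it occurs in at most one pair. There are thus at most $(w+1)^k$ possible sets $\tau$. By (2), the piece is contained in $A^\flat$ for every $(C,A)\in\tau$.

Suppose that two different pieces have the same word and the same $\tau$. Their paths must then separate at an occurrence of Step 3, entering the calls for components $F_i$ and $F_j$ with $i<j$. The first path gives $\tau_i\subseteq\tau$. A point of the second piece lies in $Y$ and in $A^\flat$ for every $(C,A)\in\tau$, so by (2) it lies in $F_i$. But the $j$-th call excludes $F_i$. This contradiction shows that there are at most $e^k(w+1)^{2k}\le(w+1)^{3k}$ pieces.

*Coefficients.* Step 1 takes affine hulls of unions, and alternating such hulls with intersections could in principle produce very long coefficients. We show that this does not happen.

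Let $\mathcal A$ be the set of hyperplanes that occur in the input. A *cell* is a class of points with the same sign vector with respect to $\mathcal A$. Call a flat *small* if it is an intersection of members of $\mathcal A$ and of affine hulls of unions of cells. The hull of one cell is an intersection of members of $\mathcal A$, so it is spanned by points of bit length $L^{O(1)}$. The hull of a union of cells is spanned by at most $n+1$ such points. A nonempty intersection of flats is defined by at most $n$ of their equations. Hence every small flat has an echelon form of length $L^{O(1)}$.

Call a small flat $E$ *good* if $S\cap Q\cap E$ is a union of cells. We maintain three invariants:

- $S\cap Q$ is a union of cells.
- Every flat that occurs in $Q$ is good.
- Every half-space conclusion in $Q$ agrees, on its premise, with a half-space bounded by a member of $\mathcal A$.

They hold initially. Given the first invariant, the members of $\mathcal A$ are good. Intersections of good flats are good, and a good flat stays good when $S\cap Q$ shrinks to another union of cells.

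By Lemma 2, $F$ is the hull of a set $Q\cap K_C$. The last assertion of Lemma 1 then shows that $F$ is good, so $T$ is a union of cells. Thus $\operatorname{aff}T$ is small, and it is good because $S\cap Q\cap\operatorname{aff}T=T$. Each $F_j$ is the hull of $X\cap Q\cap F$ for a case $X$, so it too is good by Lemma 1. By Lemma 3(b), a wall $U$ is the intersection of $F$ with a half-space bounded by a member of $\mathcal A$. Hence $\partial U$ is good and $S\cap Q\cap U$ is a union of cells. It follows that every step and every call preserves the invariants. All constraints therefore have length $L^{O(1)}$.

*Work.* A path has at most $m(n+1)+k(w+1)$ steps, each adding at most $(w+1)^k+2$ constraints. So $Q$ always has length $(w+1)^{O(k)}L^{O(1)}$.

Applying Lemmas 1 and 2 to the sets $Q\cap K_C$ decides whether $Q\subseteq S$ and finds $F$. Applying them to the sets $X\cap Q\cap F$, for all cases $X$, finds the components of $T$. These determine $\operatorname{aff}T$ and whether $T$ is thick in $F$. Lemma 3(b) gives at most one candidate wall for each input atom, and Lemma 3(c) tests it. Each step thus takes time $(w+1)^{O(k)}L^{O(1)}$, and so does the whole first pass.

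For $k=0$ this is a polynomial bound for Split on Horn systems. Applying it to each piece bounds the second pass, which by Theorem 2 does not change the number of systems. ∎

The dependence on $k$ is necessary, up to the constant in the exponent. The Exponential Time Hypothesis (ETH) of [Impagliazzo, Paturi] implies that 3-SAT on $v$ variables has no $2^{o(v)}$ time algorithm. By [Chen et al.], it also implies that $k$-Clique on $v$ vertices has no $f(k)v^{o(k)}$ time algorithm, for any computable $f$. The reductions below are the standard encodings of these problems.

**Theorem 5** *(a) For all $k\ge1$ and $w\ge2$, some system of $k$ clauses of width $w$ defines a set that is not a union of fewer than $w^k$ Horn sets.*

*(b) Assume ETH. Then no canonical form for linear clauses, in any output format, is computable in time $2^{o(k)}L^{O(1)}$ for $w=2$, or in time $f(k)L^{o(k)}$ for unrestricted $w$ and computable $f$.*

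*Proof.* (a) The clauses $x_i=1\vee\dots\vee x_i=w$, for $1\le i\le k$, define $w^k$ points. By Lemma 1, a finite Horn set has at most one point.

(b) A canonical form decides feasibility, by comparison with the form of the system $0=1$. A 3-SAT instance on $k$ variables is expressed by the $k$ clauses $x_i=0\vee x_i=1$, with one linear inequality for each propositional clause. For $k$-Clique on the vertices $1,\dots,w$, take the clauses of (a). Add the negative constraint $\{x_i=a,\ x_j=b\}\Rightarrow\emptyset$ whenever $i<j$ and the vertices $a,b$ are equal or nonadjacent. ∎

## 6 Constraint Propagation

The canonical form makes explicit all the unconditional equations and weak inequalities that hold on each piece. Let $S_1,\dots,S_p$ be the pieces of a feasible system. If the canonical system for $S_i$ has a constraint with premise $\mathbf R^n$ and a flat conclusion, let $E_i$ be that conclusion. Otherwise put $E_i=\mathbf R^n$. Let $I_i$ be the set of inequalities in that system whose premise is $E_i$.

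**Theorem 6 (Completeness of Propagation)** *For flats $G_1,\dots,G_r$ and a weak inequality $ax\le\beta$:*

*(1) $S\models G_1\vee\dots\vee G_r$ if and only if every $E_i$ is contained in some $G_j$;*

*(2) $S\models ax\le\beta$ if and only if $E_i,I_i\models ax\le\beta$ for every $i$.*

*Proof.* Apply Theorem 3 to $S_i$. Taking $F=\mathbf R^n$ shows that $E_i=\operatorname{aff}S_i$. By (i), no flat strictly between $E_i$ and $\mathbf R^n$ is a premise, so $P_{E_i}=E_i$. By (iii), $E_i$ and $I_i$ then define the closure of $S_i$, which proves (2). Since $S_i$ is thick in $E_i$, finitely many flats cover $S_i$ only if one of them contains $E_i$. This proves (1). ∎

Once the canonical form has been computed, Gaussian elimination on the flats $E_i$ therefore decides whether any further set of negative constraints is consistent with the system. The conditional constraints of the pieces need not be consulted.

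## Bibliography

[Angluin et al.]
D. Angluin, M. Frazier and L. Pitt, Learning Conjunctions of Horn Clauses, *Machine Learning* 9 (1992) 147–164

[Arias, Balcázar]
M. Arias and J.L. Balcázar, Construction and Learnability of Canonical Horn Formulas, *Machine Learning* 85 (2011) 273–297

[Bodirsky et al.]
M. Bodirsky, P. Jonsson and T. von Oertzen, Essential Convexity and Complexity of Semi-Algebraic Constraints, *Logical Methods in Computer Science* 8(4) (2012), arXiv:1210.0420

[Boigelot et al.]
B. Boigelot, J. Brusten and J.-F. Degbomont, Implicit Real Vector Automata, arXiv:1011.0221 (2010)

[Chen et al.]
J. Chen, X. Huang, I. Kanj and G. Xia, Strong Computational Lower Bounds via Parameterized Complexity, *Journal of Computer and System Sciences* 72 (2006) 1346–1367

[Cohen et al.]
D. Cohen, P. Jeavons, P. Jonsson and M. Koubarakis, Building Tractable Disjunctive Constraints, *Journal of the ACM* 47 (2000) 826–853

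[Ehrenfeucht, Haussler]
A. Ehrenfeucht and D. Haussler, Learning Decision Trees from Random Examples, *Information and Computation* 82 (1989) 231–246

[Guigues, Duquenne]
J.-L. Guigues and V. Duquenne, Familles minimales d'implications informatives résultant d'un tableau de données binaires, *Mathématiques et Sciences Humaines* 95 (1986) 5–18

[Imbert, Van Hentenryck]
J.-L. Imbert and P. Van Hentenryck, Efficient Handling of Disequations in CLP over Linear Rational Arithmetic, Technical Report CS-91-23, Brown University (1991)

[Impagliazzo, Paturi]
R. Impagliazzo and R. Paturi, On the Complexity of $k$-SAT, *Journal of Computer and System Sciences* 62 (2001) 367–375

[Jaffar, Maher]
J. Jaffar and M. Maher, Constraint Logic Programming: A Survey, *Journal of Logic Programming* 19/20 (1994) 503–581

[Jonsson, Bäckström]
P. Jonsson and C. Bäckström, A Unifying Approach to Temporal Constraint Reasoning, *Artificial Intelligence* 102 (1998) 143–155

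[Koubarakis]
M. Koubarakis, Tractable Disjunctions of Linear Constraints: Basic Results and Applications to Temporal Reasoning, *Theoretical Computer Science* 266 (2001) 311–339

[Lassez, McAloon]
J.-L. Lassez and K. McAloon, Independence of Negative Constraints, *Proceedings of TAPSOFT 1989*, Springer

[Lassez, McAloon 2]
J.-L. Lassez and K. McAloon, A Canonical Form for Generalized Linear Constraints, *Journal of Symbolic Computation* 13 (1992) 1–24

[Maier]
D. Maier, Minimum Covers in the Relational Database Model, *Journal of the ACM* 27 (1980) 664–674

[Michelutti et al.]
M. Michelutti, G. Masina, G. Spallitta and R. Sebastiani, Canonical Decision Diagrams Modulo Theories, arXiv:2404.16455 (2024)

[Schrijver]
A. Schrijver, *Theory of Linear and Integer Programming*, Wiley 1986

[Wild]
M. Wild, The Joy of Implications, aka Pure Horn Formulas: Mainly a Survey, arXiv:1411.6432
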